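# Phase Coherence Without Phase Sensors: Risk Limits for Wide-Area Control of Fully Actuated Nonlinear Swing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small any causal controller can make the probability of phase incoherence in a nonlinear swing network with noisy, time-delayed measurements. The network is lossless, with bounded degree and known, uniformly bounded parameters. Every machine has an unsaturated actuator and a frequency sensor, while phase sensors may be absent. When the noise amplitude $\eta$ is small enough for the number $n$ of machines, the optimal steady-state probability for the worst pair is $\exp(-\Theta(1/(\eta^2R)))$. Here $R$ comes from the inverse *square root* of the Laplacian and is $O(\log n)$ on every graph. At fixed small noise and without phase sensors, networks with volume growth $r^D$ can be kept coherent at every size if and only if $D>1$. This includes square grids and some radial networks, on which no controller succeeds in the linearized model. The controller probes the lines with bounded phase movements, using forces polylogarithmic in $n$.

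## I. Introduction

Power grids are growing while their injections become more volatile. Reliable operation requires the angles between generators, including distant ones, to stay near their scheduled values. Wide-area control (WAC) pursues this goal with measurements collected across the grid, which arrive late and contain errors.

Somarakis, Liu and Motee [1] quantified the resulting risk of phase incoherence. For linearized swing equations with static gains that commute with the Laplacian, they found that delay and sensor noise put a floor under the risk. This leaves open which floor belongs to the power network itself, and how it depends on size. Their two-machine study raises a second question, because frequency feedback supplies almost all of the benefit there. Can a large grid be kept in phase with no phase sensors?

Linear theory suggests that it cannot. Local feedback loses coherence in lattices of dimension one and two [2], [3] and in fractal trees [4]. Integrating a noisy frequency signal is no substitute for a phase measurement [5]. In the linearized model, effective resistance limits even centralized nonlinear controllers (Theorem 2).

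We show that the nonlinear network behaves differently. We consider fully actuated lossless networks with bounded degree, bounded delay and known parameters.

- Every causal controller is limited by a *space-time resistance* $R$ (Theorem 2). For $\eta\le c/(n\sqrt R)$, this limit is attained up to a constant in the exponent, on every such graph and for every placement of phase sensors (Corollary 1).
- At fixed small noise and without phase sensors, the critical dimension for coherence is one (Corollary 2). Above it, installing a phase sensor at every machine improves the risk exponent by at most a constant factor.
- At small noise, every such network with up to $e^{c/\eta}$ machines can be kept coherent (Theorem 1). A linearized chain without phase sensors fails at $C/\eta^2$ machines.

The mechanism is dual control in the sense of [6]. In the linearized model, the motion of a machine reveals only its net power flow. In the nonlinear model, moving one neighbor at a time reveals the angle across each line. We read this angle by testing the swing equation against modulating functions [7]. Repeating the measurement adds time as an extra dimension, as in fault-tolerant memories [8].

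The closest mathematical work is that of Abbe, Massoulié, Montanari, Sly and Srivastava [9]. They recover phases on $\mathbb Z^3$ from independent edge measurements by averaging products along the unpredictable paths of [10], and they prove impossibility on $\mathbb Z^2$; see also [11], [12]. We borrow their averaging idea. In our problem the edge measurements must first be created, their errors depend on the closed-loop state, and the graph need not be a lattice. Lemmas 2, 3 and 4 address these three points. Our lower bound is a change-of-measure argument in the tradition of [13], [14].

## II. Mathematical Notation

We write $\mathrm i=\sqrt{-1}$, $e_v$ for the standard basis vectors, and $|a|_\circ=\operatorname{dist}(a,2\pi\mathbb Z)$.

*Graphs:* The graph $\mathcal G=(\mathcal V,\mathcal E)$ is connected, has $n\ge2$ nodes, and has unweighted Laplacian $L$. Closed balls are $\mathcal B(v,r)$, and $\mathcal N_v=\mathcal B(v,1)$. We fix a reference node $o$. Negative powers of a singular matrix are taken on its range. The effective resistance is $R^{\rm eff}_{ij}=(e_i-e_j)^TL^{-1}(e_i-e_j)$.

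*Probability:* The standard normal distribution function is $\Phi$, and $\|\cdot\|_q$ is the $L^q$ norm. For a random vector of angles we use the subadditive quantity
$$[x]_q=\max_{v,w}\big\|\,|x_v-x_w|_\circ\big\|_q .$$
Every continuous real martingale with $M_0=0$ satisfies [16]
$$\|M_t\|_q\le2\sqrt q\,\big\|\langle M\rangle_t^{1/2}\big\|_q,\qquad q\ge2. \tag{1}$$

## III. Nonlinear Power Networks with Delayed Measurements

Machine $v$ obeys $d\theta_v=\omega_v\,dt$ and
$$J_v\,d\omega_v=\big(-\beta_v\omega_v+F_v(\theta)+p_v+u_v\big)dt+\eta\,d\xi_v,\qquad F_v(\theta)=\sum_{w\sim v}b_{vw}\sin(\theta_w-\theta_v). \tag{2}$$
The scheduled state $\theta^*$ satisfies $F(\theta^*)+p=0$, with $|\theta^*_v-\theta^*_w|_\circ<\pi/2$ on every line. The *linearized model* replaces $F(\theta)+p$ by $-L_*(\theta-\theta^*)$, where $L_*$ is the Laplacian with weights $b_{vw}\cos(\theta^*_v-\theta^*_w)$.

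### A. Sensors and Controllers

Frequency is measured everywhere. Phase is measured on a set $S\subseteq\mathcal V$, which may be empty:
$$dy_v=\omega_v\,dt+\eta'd\xi'_v\quad(v\in\mathcal V),\qquad d\tilde y_v=\theta_v\,dt+\eta'd\xi''_v\quad(v\in S). \tag{3}$$
The records $y,\tilde y$ start at zero. All components of $\xi,\xi',\xi''$ are independent standard Brownian motions. The initial state is arbitrary and independent of them.

A *controller* specifies the cumulative input $\int_0^tu$ as a continuous process. Its value at time $t$ is a measurable function of the records up to time $t-\tau$ and of an independent random seed. Controllers may be nonlinear, dynamic and centralized. For $S=\mathcal V$ they include the feedback laws of [1]. Since $\tau>0$, the closed loop has a unique strong solution, constructed in steps of length $\tau$.

### B. Problem Statement

Let $\Delta_{ij}=(\theta_i-\theta_j)-(\theta_i^*-\theta_j^*)$. For a threshold $\zeta$, we study
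$$\mathcal P_*=\inf_{\text{controllers}}\ \limsup_{t\to\infty}\ \max_{i,j}\ \mathbb P\big(|\Delta_{ij}(t)|_\circ>\zeta\big).$$
These probabilities govern the value-at-risk of [1], with angles read modulo $2\pi$. At acceptance level $\varepsilon$, that risk is zero if the probability of crossing the lower safety threshold is below $\varepsilon$. It is infinite if the probability of crossing the upper threshold is at least $\varepsilon$.

**Assumption 1.** There is an integer $K$ such that all degrees are at most $K$, $0<\tau\le K$, $1/K\le\zeta<\pi/2$, and all $J_v$, $\beta_v$, $b_{vw}$ and $\eta'/\eta$ lie in $[1/K,K]$.

Assumption 1 holds throughout. The next assumption says that the network is more than one-dimensional at every scale. It is used only where stated.

**Assumption 2.** There is $D>1$ such that, for $1\le r\le\rho\le\operatorname{diam}\mathcal G$, every ball of radius $\rho$ contains at least $K^{-1}(\rho/r)^D$ nodes at mutual distance at least $r$.

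Positive constants $c,C$ may change from line to line. They depend only on $K$, and on $D$ when it appears. In particular, they do not depend on $n$, $\mathcal G$, $S$ or $\eta$.

## IV. Probing Control & Measurement Statistics

In this section $\eta\le1$. All proofs are in the Appendix. The *offsets*
$$\phi_v=y_v-\theta_v=\eta'\xi'_v-\theta_v(0)$$
have independent Brownian increments under every controller. Estimating the phases is equivalent to estimating these offsets.

### A. The Control Cycle

The controller runs in cycles of length $T=\tau+3$. Within a cycle we use local time $t\in[0,T]$.

Color the nodes with $K^2+1$ colors so that the nodes of each $\mathcal N_v$ have distinct colors. Assign to each color a nonzero function in $C_c^\infty(0,1)$ with values in $[0,\zeta/2]$, using disjoint supports for different colors. Let $\chi_v$ be the function of node $v$. Put $s_k=T-1/k$ and $d_k=s_{k+1}-s_k$. The probing signal has $k_*$ stages:
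$$z_v(t)=\chi_v\big((t-s_k)/d_k\big),\qquad t\in[s_k,s_{k+1}],\quad1\le k\le k_* .$$
It is zero at all other times. No constant below depends on $k_*$.

Cycle $m$ starts with an estimate $\hat\phi^m$ of $\phi(mT)$, computed from the records up to time $mT$. It builds a reference trajectory $\hat\theta$ in four steps.

1. *Listen, on $[0,1]$.* Set $\hat\theta=y-\hat\phi^m$ and
$$J_v\hat\omega_v=\int_0^1(J_v-\beta_vt)\,dy_v+\int_0^1t\,\big(F_v(\hat\theta)+p_v\big)\,dt .$$
2. *Predict, on $[1,1+\tau]$.* Continue $\hat\theta$ from velocity $\hat\omega$ by solving (2) with no noise and no input.
3. *Steer, on $[1+\tau,2+\tau]$.* Continue $\hat\theta_v$ in $C^1$ by the cubic that ends at rest at a target. The target is a point of $\theta_v^*+\hat\theta_o(1+\tau)-\theta_o^*+2\pi\mathbb Z$ nearest to $\hat\theta_v(1+\tau)$.
4. *Probe, on $[2+\tau,T]$.* Set $\hat\theta=\hat\theta(2+\tau)+z$.

The input is zero on $[0,1+\tau]$, and afterwards
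$$u_v=J_v\ddot{\hat\theta}_v+\beta_v\dot{\hat\theta}_v-F_v(\hat\theta)-p_v .$$
It uses records only up to local time $1$, so it respects the delay.

Let $X_v$ be the $1/3$-Hölder seminorm of $\eta(\xi_v,\xi'_v,\xi''_v)$ over the cycle, and let $\bar X_v=\max_{x\in\mathcal N_v}X_x$. The $X_v$ are independent across nodes and cycles. Fernique's theorem gives $\mathbb Ee^{cX_v^2/\eta^2}\le2$. We write $\Xi_v$ for any variable of the form $C\exp(C\bar X_v^{3/2})$. Since $Cx^{3/2}\le C'+cx^2$,
$$\|X_v\|_q\le C\eta\sqrt q,\qquad\|\Xi_v\|_q\le C\qquad(2\le q\le\eta^{-2}). \tag{4}$$

**Lemma 1.** *Let $2\le q\le\eta^{-2}$ and $\varrho_m=[\hat\phi^m-\phi(mT)]_q+\eta\sqrt q$.*

*(i) While probing, $|\omega_v-\dot z_v|\le C(1+X_v)$, whatever the estimate and the state at the start of the cycle.*

*(ii) Throughout cycle $m\ge1$, $[\theta-\theta^*-z]_q\le C(\varrho_{m-1}+\varrho_m)$.*

### B. Line Statistics

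Bias in line estimates accumulates over long distances. Moreover, a large network always contains some machines far from equilibrium. We therefore need estimates whose bias is negligible in *every* state.

**Lemma 2.** *In each cycle, for every $v$ and $w\in\mathcal N_v$, there is a complex statistic $Z_{vw}$, computed from $y$ and $u$ on that cycle, such that*
$$G_{vw}:=Z_{vw}\,e^{\mathrm i\phi_v(0)-\mathrm i\phi_w(T)}=1+I_{vw}+B_{vw},\qquad|B_{vw}|\le2^{-k_*}\Xi_v .$$
*Here $I_{vw}$ is a sum of Itô integrals over the cycle against $\xi_v$ and $\xi'_x$, $x\in\mathcal N_v$, with adapted integrands bounded by $\eta\,\Xi_v$. Also,*
$$|G_{vw}-1|\le(\eta+\bar X_v+2^{-k_*})\,\Xi_v. \tag{5}$$

### C. Averaging over Routes

A *route* to $v$ is a random sequence $o=\gamma_0,\dots,\gamma_\ell=v$ with $\gamma_{s+1}\in\mathcal N_{\gamma_s}$. It lives on an auxiliary space with probability $\mathsf P$ and expectation $\mathsf E$. It has *overlap at most $\Omega$* if there are $\sigma$-fields $\mathcal H_0\supseteq\dots\supseteq\mathcal H_\ell$ such that $\gamma_s$ is $\mathcal H_s$-measurable and, almost surely,
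$$\sum_{k\le s}\sum_{x\in\mathcal V}\mathsf P(\gamma_k=x\mid\mathcal H_s)^2\le\Omega\qquad(0\le s\le\ell). \tag{6}$$
Let $Z^k$ denote the statistics of cycle $m-\ell+k$. Using a route to $v$, define
$$\hat\phi_v^m=\arg\ \mathsf E\prod_{k<\ell}Z^k_{\gamma_k\gamma_{k+1}},\qquad m\ge\ell. \tag{7}$$

**Lemma 3.** *Suppose every node has a route of length $\ell$ and overlap at most $\Omega$. If $2\le q\le\eta^{-2}$ and $\eta\sqrt{q\Omega}+\ell2^{-k_*}\le c$, then*
$$[\hat\phi^m-\phi(mT)]_q\le C\big(\eta\sqrt{q\Omega}+\ell2^{-k_*}\big).$$

**Lemma 4.** *(i) Every node has a route of length $4n$ and overlap at most $C\log^2n$.*

*(ii) Under Assumption 2, every node has a route of a common length $\ell\le Cn^C$ and overlap at most $C$.*

## V. Risk of Phase Incoherence

### A. The Space-Time Resistance

Let $A=L+\sum_{v\in S}e_ve_v^T$, and define
$$R_{ij}=(e_i-e_j)^TA^{-1/2}(e_i-e_j),\qquad R=\max_{i,j}R_{ij}.$$
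This is an effective resistance in $\mathcal G\times[0,\infty)$ with $S\times[0,\infty)$ grounded.

**Proposition 1.** *Let $i\ne j$.*

*(i) $1/R_{ij}$ is the minimum of $\int_0^\infty(|\dot h|^2+h^TAh)\,dt$ subject to $h_i(0)-h_j(0)=1$.*

*(ii) $c\le R_{ij}\le4+4\log\operatorname{dist}(i,j)$. If every node is within distance $\rho$ of $S$, then $R\le C\log(2+\rho)$.*

*(iii) Let $S=\emptyset$. If $|\mathcal B(i,r)|\le Kr$ for all $r\ge1$, then $R\ge c\log n$. If $|\mathcal B(i,r)|\le Kr^2$ for all $r\ge1$, then $\max_jR^{\rm eff}_{ij}\ge c\log n$.*

### B. Achievable Risk

**Theorem 1.** *Under Assumption 1,*
$$\mathcal P_*\le C\exp\Big(-\frac{c}{\eta^2\,\Omega}\Big)$$
*in each of the following cases:*

*(a) $\Omega=R$, provided that $\eta\le c/(n\sqrt R)$;*

*(b) $\Omega=\log^2n$, for every $\eta>0$;*

*(c) $\Omega=1$, for every $\eta>0$, provided that $\mathcal G$ or a connected spanning subgraph satisfies Assumption 2.*

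*The controller of Section IV attains these bounds with $k_*\le C\log n$. In cases (b) and (c) it uses no phase sensors.*

## VI. Fundamental Limits

**Theorem 2.** *Under Assumption 1, for every $\eta>0$, every controller and every pair $i\neq j$,*
$$\liminf_{t\to\infty}\mathbb P\big(|\Delta_{ij}(t)|_\circ>\zeta\big)\ge\max\Big\{\Phi(-\mu/2),\ 1-\frac\zeta\pi-\mu\Big\},\qquad\mu=\frac{C}{\eta\sqrt{R_{ij}}}.$$
*For the linearized model with $S=\emptyset$, the same bound holds with $R^{\rm eff}_{ij}$ in place of $R_{ij}$.*

The value $1-\zeta/\pi$ is the probability of incoherence for a uniformly random angle. Theorem 2 matches cases (a) and (c) of Theorem 1.

**Corollary 1.** *Under Assumption 1, if $\eta\le c/(n\sqrt R)$, then*
$$e^{-C/(\eta^2R)}\le\mathcal P_*\le e^{-c/(\eta^2R)}.$$

**Corollary 2.** *Fix $K$ and $D\ge1$. Consider networks with $n\to\infty$ that satisfy Assumption 1 and*
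$$K^{-1}r^D\le|\mathcal B(v,r)|\le Kr^D\qquad(v\in\mathcal V,\ 1\le r\le\operatorname{diam}\mathcal G).$$

*(i) If $D>1$ and $\eta\le c$, then $e^{-C/\eta^2}\le\mathcal P_*\le e^{-c/\eta^2}$ at every size and for every $S$, including $S=\emptyset$.*

*(ii) If $D=1$ and $S=\emptyset$, then $\liminf_n\mathcal P_*\ge1-\zeta/\pi$ for every fixed $\eta>0$.*

*(iii) For the linearized model with $S=\emptyset$, the conclusion of (ii) holds whenever $D\le2$, and whenever the graphs are trees.*

## VII. Case Studies

Take $S=\emptyset$ and a sufficiently small fixed $\eta$. Theorems 1 and 2 give the following bounds on the largest $n$ for which $\mathcal P_*\le0.05$. The Vicsek tree is the radial fractal that contains five copies of itself at one third of the diameter.

| Network | $D$ | Linearized model | Nonlinear model |
|---|---|---|---|
| Chain | $1$ | at most $C\eta^{-2}$ | between $e^{c/\eta}$ and $e^{C/\eta^2}$ |
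| Vicsek tree | $\log5/\log3$ | at most $C\eta^{-2D}$ | no size limit |
| Square grid | $2$ | at most $e^{C/\eta^2}$ | no size limit |

The results also bear on sensor placement. Suppose every machine is within $\rho$ lines of a phase sensor. In the regime of Corollary 1, the risk exponent is then at least $c/(\eta^2\log(2+\rho))$. Thinning the phase sensors thus costs at most a logarithm of their spacing.

## VIII. Discussion

Effective resistance limits every controller of the linearized model without phase sensors, but it does not limit the swing equations. The two models can disagree at small noise because the probing amplitude is a fixed fraction of the safety threshold and does not vanish with $\eta$. A bounded delay changes only the constants.

The construction establishes what is possible and is not a tuned design. It needs exact parameters and an actuator at every machine. Its probing forces are $O(\log^4n)$, and we make no claim about computational cost. The bounded-degree assumption excludes large dense Kron reductions. As in [1], the probabilities concern one pair at one instant. For general graphs outside the range of Corollary 1, our bounds do not match. In particular, the true size limit for a chain remains open between the two values in the table.

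## Appendix

### A. Proofs

#### 1) Lemma 1

Let $\delta=\theta-\hat\theta$. On $[0,1]$ we have $\delta=\hat\phi^m-\phi$, so $[\delta]_q\le C\varrho_m$ by (4). Integrating $d(tJ_v\omega_v)$ and using $\omega_vdt=dy_v-d\phi_v$ gives
$$J_v\dot\delta_v(1^+)=\int_0^1t\big(F_v(\theta)-F_v(\hat\theta)\big)dt+\eta\int_0^1t\,d\xi_v-\int_0^1(J_v-\beta_vt)\,d\phi_v .$$
On $[1,T]$,
$$J_v\,d\dot\delta_v=\big(-\beta_v\dot\delta_v+F_v(\theta)-F_v(\hat\theta)\big)dt+\eta\,d\xi_v .$$
The function $F_v$ is bounded, and integration by parts bounds the noise integrals by $CX_v$. This proves (i).

Next, $\|F_v(\theta)-F_v(\hat\theta)\|_q\le C[\delta]_q$. Gronwall's inequality therefore yields
$$[\delta(t)]_q+\max_v\|\dot\delta_v(t)\|_q\le C\varrho_m,\qquad1\le t\le T. \tag{8}$$

At the end of cycle $m-1$, the reference is at rest and $[\hat\theta-\theta^*]_q=0$. Hence
$$[\theta-\theta^*]_q+\max_v\|\omega_v\|_q\le C\varrho_{m-1}$$
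at the start of cycle $m$. This bound persists on $[0,1+\tau]$ by Gronwall's inequality, because there $u=0$ and $\|F_v(\theta)+p_v\|_q\le C[\theta-\theta^*]_q$.

By (8), at time $1+\tau$ the velocity of $\hat\theta_v$ and its distance to the target both have $L^q$ norm at most $C(\varrho_{m-1}+\varrho_m)$. The distance from the cubic to the target stays below a constant times the sum of these two quantities. While probing, $[\hat\theta-\theta^*-z]_q=0$. Another use of (8) proves (ii). ∎

#### 2) Lemma 2

Define the martingale
$$H(t)=\exp\big(-\mathrm i(\phi_w(t)-\phi_w(0))+\eta'^2t/2\big).$$
If $w=v$, take $Z_{vv}=e^{\eta'^2T/2}$. Then $G_{vv}=H(T)$, and all claims follow. Assume now that $w\ne v$.

*Step 1: expansion of the line flows.* Let $\alpha$ range over the vectors $\pm(e_x-e_v)$ with $x\sim v$, and put $\alpha_0=e_w-e_v$. Write $F_v(\theta)=\sum_\alpha f_\alpha e^{-\mathrm i\alpha\cdot\theta}$, where $c\le|f_\alpha|\le C$. Set
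$$\kappa_\alpha=\tfrac12\eta'^2\big(|\alpha-e_w|^2-1\big),\qquad W_\alpha=e^{\mathrm i\alpha\cdot\phi+\kappa_\alpha t},\qquad g_\alpha=f_\alpha e^{-\mathrm i\alpha\cdot y-\kappa_\alpha t}.$$
Then $F_v(\theta)=\sum_\alpha g_\alpha W_\alpha$. Each $g_\alpha$ is observed and satisfies $c\le|g_\alpha|\le C$. By the choice of $\kappa_\alpha$, each $HW_\alpha$ is a martingale. It is driven by $\xi'_x$, $x\in\mathcal N_v$, with integrands bounded by $C\eta$.

*Step 2: an adapted test function.* The functions $e^{-\mathrm i\alpha\cdot\chi(s)}$ are linearly independent. Indeed, on the support of $\chi_x$ with $x\sim v$, two of them equal $e^{\pm\mathrm i\chi_x}$ and the others equal $1$. Choose $\psi_\alpha\in C_c^\infty(0,1)$ with
$$\int_0^1\psi_\alpha(s)\,e^{-\mathrm i\alpha'\cdot\chi(s)}ds=\mathbf 1_{\alpha=\alpha'} .$$
There are finitely many color patterns, so their $C^2$ norms are at most $C$.

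Define $\psi$ and a residual $r$ stage by stage:
$$r_\alpha(t)=\mathbf 1_{\alpha=\alpha_0}-\int_0^t\psi g_\alpha\,ds,\qquad\psi(t)=\frac1{d_k}\sum_\alpha\frac{r_\alpha(s_k)}{g_\alpha(s_k)}\,\psi_\alpha\Big(\frac{t-s_k}{d_k}\Big)\ \text{ on }[s_k,s_{k+1}].$$
Outside the $k_*$ stages, $\psi=0$. The function $\psi$ is smooth and adapted to the record $y$.

By Lemma 1(i), during stage $k$,
$$|y_x(t)-y_x(s_k)-z_x(t)|\le C(1+X_x)\,d_k^{1/3}.$$
Thus $g_\alpha(t)/g_\alpha(s_k)$ differs from $e^{-\mathrm i\alpha\cdot z(t)}$ by at most $C(1+\bar X_v)k^{-2/3}$. Without this difference, the stage would cancel the residual exactly. Hence
$$|r(s_{k+1})|\le a\,k^{-2/3}|r(s_k)|,\qquad a=C(1+\bar X_v).$$
Since $(2a)^k/(k!)^{2/3}\le\exp\big(\tfrac23(2a)^{3/2}\big)$, we obtain $|r(s_k)|\le2^{-k}\Xi_v$. The factors $d_k^{-1}$ grow only polynomially, so throughout the cycle
$$|\psi|+|\dot\psi|+|\ddot\psi|+|r|+|\dot r|\le\Xi_v,\qquad|r(T)|\le2^{-k_*}\Xi_v. \tag{9}$$

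*Step 3: the statistic.* Put $Z_{vw}=e^{\eta'^2T/2}\tilde Z$, where
$$\tilde Z=\int_0^T(\beta_v\psi-J_v\dot\psi)\,dy_v-\int_0^T\psi\,(p_v+u_v)\,dt .$$
Testing (2) against $\psi$ gives $\tilde Z=\int_0^T\psi F_v(\theta)\,dt+N(T)$, with
$$N(t)=\eta\int_0^t\psi\,d\xi_v+\int_0^t(\beta_v\psi-J_v\dot\psi)\,d\phi_v .$$
Also $\psi F_v(\theta)=-\sum_\alpha\dot r_\alpha W_\alpha$. Integration by parts gives
$$\tilde Z=Y(T)-\sum_\alpha r_\alpha(T)W_\alpha(T),\qquad Y(t)=W_{\alpha_0}(0)+\sum_\alpha\int_0^tr_\alpha\,dW_\alpha+N(t). \tag{10}$$
Integrating by parts pathwise and using (9), we get
$$|Y(t)-Y(0)|\le(\eta+\bar X_v)\,\Xi_v. \tag{11}$$

Because $w\ne v$, the processes $H$ and $N$ have zero covariation. Itô's formula gives
$$d(HY)=Y\,dH+\sum_\alpha r_\alpha\big(d(HW_\alpha)-W_\alpha\,dH\big)+H\,dN .$$
There is no drift, and all integrands are bounded by $\eta\Xi_v$. Finally, $|Y(0)|=1$ and $G_{vw}=H(T)\tilde Z/Y(0)$. Take $I_{vw}=H(T)Y(T)/Y(0)-1$. The bound on $B_{vw}$ follows from (9) and (10). The bound (5) follows from (11) and $|H(T)-1|\le C(\eta+\bar X_v)$. ∎

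#### 3) Lemma 3

Fix a route to $v$. Let $G_k=1+I_k+B_k$ be the variable of Lemma 2 for the step $(\gamma_k,\gamma_{k+1})$ in cycle $m-\ell+k$. Put
$$M_s=\mathsf E\Big[\prod_{k<s}G_k\ \Big|\ \mathcal H_s\Big].$$
Both $\gamma_k$ and $\gamma_{k+1}$ are $\mathcal H_k$-measurable. Telescoping the product and conditioning first on $\mathcal H_k$ gives
$$M_s-1=\sum_{k<s}\mathsf E[M_kI_k\mid\mathcal H_s]+\sum_{k<s}\mathsf E[M_kB_k\mid\mathcal H_s]. \tag{12}$$

Norms below refer to the physical randomness, and the bounds hold for almost every auxiliary outcome. Assume inductively that $\|M_k\|_q\le2$ for all $k<s$. The variable $M_k$ is determined before cycle $m-\ell+k$ begins, so it is independent of that cycle's variables $\Xi_x$. By (4), the second sum in (12) has norm at most $C\ell2^{-k_*}$.

There are finitely many paths, so the first sum is an Itô integral. In cycle $m-\ell+k$, its integrand against $\xi_x$ or $\xi'_x$ is bounded by
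$$\eta\,\mathsf E\big[\,|M_k|\,\Xi_{\gamma_k}\mathbf 1_{\gamma_k\in\mathcal N_x}\mid\mathcal H_s\big].$$
This has $L^q$ norm at most $C\eta\,\mathsf P(\gamma_k\in\mathcal N_x\mid\mathcal H_s)$. By (6) and the degree bound, the squares of these norms sum over $k$ and $x$ to at most $C\eta^2\Omega$. Apply (1) to the real and imaginary parts, and use Minkowski's inequality in $L^{q/2}$. This yields
$$\|M_s-1\|_q\le C\big(\eta\sqrt{q\Omega}+\ell2^{-k_*}\big)\le1,$$
which closes the induction.

The average $M=\mathsf EM_\ell$ obeys the same bound. The phase factors in $\prod_kG_k$ telescope, so
$$\arg M=\hat\phi^m_v-\phi_v(mT)+\phi_o((m-\ell)T)\pmod{2\pi}.$$
The last term does not depend on $v$, and $|\arg M|_\circ\le\pi|M-1|$. ∎

#### 4) Proposition 1

Let $g=e_i-e_j$. Cauchy–Schwarz gives
$$(g^Th)^2\le R_{ij}\,h^TA^{1/2}h. \tag{13}$$

(i) For $a>0$ and scalar $f$ of finite energy, $\int_0^\infty(\dot f^2+a^2f^2)\ge-2a\int_0^\infty f\dot f=af(0)^2$. Diagonalizing $A$ and using (13) gives the lower bound. Equality holds for $h(t)=e^{-tA^{1/2}}A^{-1/2}g/R_{ij}$.

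(ii) The lower bound follows from $\|A\|\le2K+1$. By (i), $R_{ij}$ is at most its value on an ungrounded geodesic from $i$ to $j$. A path with $m$ nodes has eigenvalues with $\lambda_k^{1/2}=2\sin(\pi k/2m)\ge2k/m$, and eigenvector entries bounded by $\sqrt{2/m}$. Hence $R_{ij}\le4\sum_{k=1}^{m-1}1/k$. For the last claim, $h_v(0)^2$ is at most the energy when $v\in S$. Join $i$ and $j$ to their nearest points of $S$ and use the triangle inequality.

(iii) Let $j$ be farthest from $i$, at distance $\rho$. Under either growth bound, $\log(1+\rho)\ge c\log n$. For linear growth, take
$$h_v(t)=\log_+\frac{1+\rho}{1+\operatorname{dist}(i,v)+t}.$$
Then $h_i(0)-h_j(0)=\log(1+\rho)$. The energy is at most $C\sum_v(1+\operatorname{dist}(i,v))^{-1}\le C\log(1+\rho)$, and (i) applies. For quadratic growth, the vector $h=h(0)$ has $h^TLh\le C\sum_v(1+\operatorname{dist}(i,v))^{-2}\le C\log(1+\rho)$. Now use $(g^Th)^2\le R^{\rm eff}_{ij}\,h^TLh$. ∎

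#### 5) Theorem 1

Let $\sigma>0$ be a small constant. Put $q=c_\sigma/(\eta^2\Omega)$, with $c_\sigma$ small in terms of $\sigma$. If $q<2$, the claimed bound is trivial. Otherwise, since $\Omega\ge c$, we have $\eta\sqrt q\le\sigma$ and Section IV applies.

It suffices to construct estimates with
$$[\hat\phi^m-\phi(mT)]_q\le C\sigma\quad\text{for all large }m, \tag{14}$$
where $C$ does not depend on $\sigma$. Earlier estimates can be set to zero. Indeed, for small $\sigma$, Lemma 1(ii) then gives $[\theta-\theta^*-z]_q\le\zeta/(2e)$. Since $|z_i-z_j|\le\zeta/2$, Markov's inequality bounds the probability of incoherence by $e^{-q}$.

*Cases (b) and (c).* Use (7) with the routes of Lemma 4, and take the least $k_*$ with $\ell2^{-k_*}\le\sigma$. Lemma 3 gives (14).

*Case (a).* We use least squares over the last $n$ cycles. Index them by $s=0,\dots,n-1$, and put $\phi^s=\phi((m-n+s)T)$. Add a ground node $0$ with $\phi_0=0$, joined to each $w\in S$, and let
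$$Z_{0w}=\exp\mathrm i\Big(\int_0^1y_w\,dt-\int_0^1d\tilde y_w\Big).$$
This is within $CX_w$ of $e^{\mathrm i\phi_w(0)}$. Orient the edges of the enlarged graph. Choose measurably a minimizer of
$$\sum_{s<n}\Big(|\varphi^{s+1}-\varphi^s|^2+\sum_{(v,w)}\big|e^{\mathrm i(\varphi_w^s-\varphi_v^s)}-Z^s_{vw}\big|^2\Big),\qquad\varphi^s_0=0,$$
and set $\hat\phi^m=\varphi^n$.

Put $x=\sigma/\sqrt R$, and take the least $k_*$ with $n2^{-k_*}\le x$. The hypothesis on $\eta$ lets us assume that $n\eta$ is a small multiple of $x$. Let $\Gamma$ be the event that the sum of $X_v^2$ over all nodes and these $n$ cycles is at most $x^2$. Then
$$\mathbb P(\Gamma^c)\le2^{n^2}e^{-cx^2/\eta^2}\le e^{-cx^2/(2\eta^2)}\le\sigma^q. \tag{15}$$

On $\Gamma$, (5) shows that the true offsets have cost at most $Cx^2$. Therefore $h^s=\varphi^s-\phi^s$ satisfies
$$\sum_{s<n}\Big(|h^{s+1}-h^s|^2+\sum_{(v,w)}|h^s_w-h^s_v|_\circ^2\Big)\le Cx^2 .$$
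Write $h^s_w-h^s_v=2\pi\nu^s_{vw}+\delta^s_{vw}$, with $\nu^s_{vw}\in\mathbb Z$ and $|\delta^s_{vw}|\le Cx$. Since $x\le C\sigma$ is small, $\nu^s$ does not depend on $s<n$.

Some $s$ has $|\delta^s|^2\le Cx^2/n$. For that $s$, the sum of $\delta^s$ around any simple cycle is at most $Cx<2\pi$ in absolute value. So $\nu$ sums to zero around every cycle, and it is the gradient of an integer vector that vanishes at the ground. Subtracting $2\pi$ times this vector from every $h^s$ gives
$$\sum_{s<n}\big(|h^{s+1}-h^s|^2+(h^s)^TAh^s\big)\le Cx^2 .$$

For $h$ in the range of $A$, Cauchy–Schwarz along paths gives $h_v^2\le n\,h^TAh$. Hence every positive eigenvalue $a^2$ of $A$ has $k:=\lceil1/a\rceil\le n$. Let $f_s$ be the corresponding coordinate of $h^s$. Comparing $f_n$ with each of the preceding $k$ values and averaging gives
$$af_n^2\le\frac{2a}k\sum_{s<n}f_s^2+2ak\sum_{s<n}(f_{s+1}-f_s)^2\le C\sum_{s<n}\big(a^2f_s^2+(f_{s+1}-f_s)^2\big).$$
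Thus $(h^n)^TA^{1/2}h^n\le Cx^2$. By (13), $|h^n_i-h^n_j|\le C\sigma$ on $\Gamma$ for all $i,j$. Together with (15), this proves (14). ∎

#### 6) Theorem 2

Fix a large time $t_*$ and $|a|\le\pi$. Let $\vartheta$ be a fixed smooth function that vanishes near $0$ and equals $1$ on $[1,\infty)$. Define
$$h(t)=\frac a{R_{ij}}\,\vartheta(t)\,e^{-(t_*-t)A^{1/2}}A^{-1/2}(e_i-e_j).$$
Then $h_i(t_*)-h_j(t_*)=a$. The contribution of $[0,1]$ to the following integral vanishes as $t_*\to\infty$, so for all large $t_*$,
$$\int_0^{t_*}\big(|\ddot h|^2+|\dot h|^2+h^TAh\big)dt\le C/R_{ij}.$$

The trajectory $\theta+h$ solves (2)–(3) with the *same records and the same input* if we add to $\xi_v,\xi'_v,\xi''_v$ the respective drifts
$$\frac{J_v\ddot h_v+\beta_v\dot h_v-F_v(\theta+h)+F_v(\theta)}{\eta},\qquad-\frac{\dot h_v}{\eta'},\qquad-\frac{h_v\mathbf 1_{v\in S}}{\eta'} .$$
For every $\theta$ we have $|F(\theta+h)-F(\theta)|^2\le C\,h^TLh$. The integral of the squared drift is therefore at most the deterministic number $\mu^2=C/(\eta^2R_{ij})$. Extend the drift to $[t_*,t_*+1]$, in an adapted way, so that this integral equals $\mu^2$ exactly. (Compare adaptive Gaussian composition [15].)

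By Girsanov's theorem, the shifted noises are Brownian motions under a measure $\tilde{\mathbb P}$ with density $e^{-\mu\mathcal Z-\mu^2/2}$. Here $\mu\mathcal Z$ is an Itô integral with total quadratic variation $\mu^2$, so $\mathcal Z$ is standard normal under $\mathbb P$. By uniqueness of the closed loop, $\theta+h$ has under $\tilde{\mathbb P}$ the law that $\theta$ has under $\mathbb P$.

Let $\Delta=\Delta_{ij}(t_*)$ and $E=\{|\Delta|_\circ\le\zeta\}$, and write $\mathbb P(E)=\Phi(x)$. The Neyman–Pearson lemma gives
$$\mathbb P\big(|\Delta-a|_\circ\le\zeta\big)=\tilde{\mathbb P}(E)\ge\Phi(x-\mu)\ge\mathbb P(E)-\mu .$$
For $a=\pi$, the event on the left is disjoint from $E$. Hence $\Phi(-x)\ge\Phi(x-\mu)$, so $x\le\mu/2$. Averaging instead over $a\in[-\pi,\pi]$ gives $\zeta/\pi\ge\mathbb P(E)-\mu$. These are the two claimed bounds.

In the linearized model the force changes by $-L_*h$. For $S=\emptyset$ the same proof therefore applies with $A=L_*^2$. It remains to note that $(e_i-e_j)^TL_*^{-1}(e_i-e_j)\ge R^{\rm eff}_{ij}/K$. ∎

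#### 7) Corollaries 1 and 2

Corollary 1 combines Theorem 1(a) with Theorem 2 for a pair attaining $R$.

Under the hypothesis of Corollary 2, a maximal $r$-separated subset of a ball of radius $\rho$ has at least $K^{-2}(\rho/r)^D$ points. So for $D>1$, Assumption 2 holds with $K^2$ in place of $K$. Part (i) follows from Theorem 1(c), Theorem 2 and $R\ge c$. Parts (ii) and (iii) follow from Theorem 2 and Proposition 1(iii). On trees, $R^{\rm eff}_{ij}=\operatorname{dist}(i,j)$, and bounded degree forces the diameter to diverge. ∎

### B. Construction of the Routes

#### 1) Lemma 4(i)

We superpose random drifts at all scales, in the spirit of [11]. Let $\Upsilon:\mathbb Z\to\mathcal V$ be the periodic tour around a spanning tree, with $\Upsilon(0)=o$. Its period is $2n-2$, and it visits each node at most $K$ times per period. Choose $0\le a<2n-2$ with $\Upsilon(a)=v$, and let $\ell=4n$.

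To each interval $\mathcal I=[k2^j,(k+2)2^j]\subseteq[0,\ell]$, with integers $j,k\ge0$, attach an independent variable $U_{\mathcal I}$, uniform on $[0,1]$. Set
$$x_s=\frac{as}\ell+\frac1{4\log_2\ell}\sum_{\mathcal I}U_{\mathcal I}\operatorname{dist}(s,\mathbb R\setminus\mathcal I),\qquad\gamma_s=\Upsilon(\lfloor x_s\rfloor).$$
The function $x_s$ is $1$-Lipschitz, with $x_0=0$ and $x_\ell=a$. So $\gamma$ is a route. Let $\mathcal H_s$ be generated by the $U_{\mathcal I}$ with $\mathcal I\not\subseteq[0,s]$. Then $\gamma_s$ is $\mathcal H_s$-measurable.

Suppose $\rho=\min(k,s-k)\ge2$. Choose $2^j\in(\rho/4,\rho/2]$, and take the interval of half-length $2^j$ centered at a multiple of $2^j$ nearest to $k$. It lies in $[0,s]$, and $k$ is at distance at least $\rho/8$ from its complement. Given all the other variables, $x_k$ is thus uniform on an interval whose length lies between $\rho/(32\log_2\ell)$ and $\ell$. Hence
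$$\max_x\mathsf P(\gamma_k=x\mid\mathcal H_s)\le C(\log\ell)/\rho .$$
Summing over $k$ proves (6) with $\Omega=C\log^2n$. ∎

#### 2) Lemma 4(ii)

*Construction.* Choose an integer $\Lambda\ge19$ so large that $Q=456\Lambda$ satisfies $K^{-1}(\Lambda/19)^D\ge16Q$. This is possible because $D>1$. A *level-$j$ path* is a sequence from $o$ to $v$ whose steps have length at most $\Lambda^j$. At level $j_*=\lfloor\log_\Lambda\operatorname{diam}\mathcal G\rfloor$, fix such a path with $\Lambda$ steps.

For $j\ge1$, refine a level-$j$ path $(x_k)$ as follows, with $r=\Lambda^{j-1}$. By Assumption 2, in each ball of radius $\Lambda r$ we can fix a list of $16Q$ nodes at mutual distance at least $19r$. Give each index $k$ an independent label $(j,k)$. It consists of a uniform list position and an independent uniform departure time in $\{0,\dots,Q/2-1\}$. The list position selects a *parking node* $\tilde x_k\in\mathcal B(x_k,\Lambda r)$. At the first and last index, put $\tilde x_k=x_k$ instead.

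Replace step $k$ by a block of $Q$ steps. The new path waits at $\tilde x_k$ until the departure time. It then follows a fixed geodesic to $\tilde x_{k+1}$ in strides of length $r$, the last one possibly shorter, and waits there. The trip takes at most $3\Lambda\le Q/2$ strides. The result is a level-$(j-1)$ path, and block $k$ stays within distance $4\Lambda r$ of $x_k$. Level $0$ is a route of length $\ell=\Lambda Q^{j_*}\le Cn^C$.

*Conditioning.* Fix $s$ and put $k_j=\lfloor s/Q^j\rfloor$. Let $\mathcal H_s$ be generated by the labels $(j,k)$ with $k\ge k_j$. These $\sigma$-fields decrease in $s$. By downward induction on $j$, the level-$j$ positions with index at least $k_j$ are $\mathcal H_s$-measurable. In particular, so is $\gamma_s$.

Take two copies of the construction, independent given $\mathcal H_s$. They *collide* at level $j$ and index $k$ if their positions there are within distance $9\Lambda^j$. Let $c_j$ be the conditional expected number of collisions at level $j$ with index at most $k_j$. The left side of (6) is at most $c_0$.

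*One refinement.* A level-$(j-1)$ collision in block $k$ forces a level-$j$ collision at index $k$, because $8\Lambda r+9r\le9\Lambda r$. Consider a block with $1\le k\le k_j-2$, and condition also on both level-$j$ paths. The labels $(j,k)$ and $(j,k+1)$ of the two copies remain independent and uniform. There are two kinds of collision in this block.

- *At least one copy is parked.* A ball of radius $9r$ contains at most one node of any list. At a given index, one of the two parking nodes of a copy is therefore within $9r$ of the other copy with probability at most $2/(16Q)$. Summing over $Q$ indices and two copies gives at most $1/4$.
- *Both copies are in transit.* Condition on the parking nodes. The first copy has at most $3\Lambda$ intermediate stops. Each is within $9r$ of at most $19$ stops of the second, because those lie on a geodesic with spacing $r$. A given pair of stops is occupied simultaneously with probability at most $2/Q$. The total is at most $114\Lambda/Q=1/4$.

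The remaining blocks, numbered $0$, $k_j-1$ and $k_j$, contain at most $3Q$ indices. Therefore
$$c_{j-1}\le\tfrac12c_j+3Q,\qquad c_{j_*}\le\Lambda+1 .$$
It follows that $c_0\le6Q$. ∎
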